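# Spare Latent Variables Can Make the Latent Perceptron Overfit Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the latent perceptron pays for latent variables that the data do not need. Suppose that a linear model separates the data with margin δ, feature vectors have norm at most M, and each class has K latent states. After training to convergence on N examples from a small random initialization, the worst-case expected test error is Θ(min{1, KM²/(δ²N)}). This holds with indicator features, at least three classes, K ≥ 3, and M²/δ² above an absolute constant. The lower bound also holds for the averaged parameters. We further give five separable examples with count features on which, after a mistake on the first, every order of presentation needs Ω(K) mistakes to converge. The dependence on K in the known mistake bound is therefore necessary.

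## 1 Introduction

The number of latent variables that a task needs is rarely known, so a model will often have some to spare. For the latent perceptron, Sun et al. [2009] give two conflicting indications of what this costs. On synthetic data, extra latent variables left their accuracy about unchanged. Their mistake bound for separable data, however, exceeds the classical bound [Novikoff, 1962; Collins, 2002] by a factor that grows with the number of latent variables. Is this factor an artifact of the proof, or can spare latent variables spoil an easy problem?

The model has a long history. On single tokens it is the piecewise linear machine [Nilsson, 1965; Duda and Fossum, 1966], and similar classifiers underlie multi-prototype and multi-hyperplane methods [Aiolli and Sperduti, 2005; Wang et al., 2011].

The closest analyses concern neural networks. Brutzkus et al. [2018] study stochastic gradient descent on two-layer leaky ReLU networks with a fixed output layer. For linearly separable two-class data, they bound both the number of updates and the test error independently of the width. For a noise-injected method on ReLU networks, Wang et al. [2019] prove an upper bound on updates that grows with the width and a lower bound that does not. Diakonikolas et al. [2026] prove a lower bound for the multiclass perceptron, but it comes from very small margins and involves no latent variables. We know of no earlier lower bound for the latent perceptron that grows with the number of latent variables at a fixed margin.

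In this paper we show that the factor is real, and that it affects generalization as well as training time. With three classes and a fixed ratio M/δ, a latent perceptron with about N/4 states per class can, with constant probability, fit N noiseless examples and still have test error at least 1/6. The ordinary perceptron has expected error O(1/N) on the same distribution. We then determine the worst-case error up to a constant factor. All our results concern the worst case, so they do not contradict the experiments of Sun et al.

## 2 Problem Definition and Background

Each mistake of the perceptron moves its weights toward a separator, and this progress accumulates in one vector per class. The latent perceptron makes the same progress, but credits it to whichever latent states win the decoding. If states keep being used briefly and then abandoned, the progress is abandoned with them. We will construct data that force this to happen.

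It suffices to consider sequences of one token; Section 5 treats longer ones. There are $C$ classes $0,\dots,C-1$, each with its own $K$ latent states. An example is a pair $(x,y)$, where $x$ is a vector of nonnegative integers (*count features*). We speak of *indicator features* if all entries are 0 or 1. State $h$ has weight vector $w_h$ and score $w_h\cdot x$, and $\Theta$ is the concatenation of the $w_h$. Figure 1 gives the update of Sun et al. [2009] in this setting. Ties are broken by a fixed order on the states.

> **Input:** an example $(x,y)$ and the weights $\Theta$
> $h \leftarrow$ the state with the highest score on $x$
> **if** $h$ does not belong to class $y$ **then**
>   $h^* \leftarrow$ the state of class $y$ with the highest score on $x$
>   $w_{h^*}\leftarrow w_{h^*}+x,\qquad w_h\leftarrow w_h-x$

*Figure 1: One step of the latent perceptron.*

Sun et al. start from random weights of norm close to zero. We assume throughout that $\|\Theta^1\|\le 10^{-3}$. A *random initialization* draws the coordinates independently from any one atomless law whose support guarantees this bound. By symmetry, it misclassifies a given nonzero example with probability $1-1/C$.

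*Training to convergence* means repeating passes over the sample, in the order drawn, until a pass has no mistake. The *averaged parameters* are the mean of the weights after each step.

**Definition 1.** A set of examples, or a distribution supported on it, is *separable with ratio $B$* if there are vectors $u_y$ with $\sum_y\|u_y\|^2=1$ and numbers $M,\delta>0$ with $M^2/\delta^2\le B$ such that every example $(x,y)$ satisfies

$$\|x\|\le M,\qquad (u_y-u_z)\cdot x\ge\delta\quad\text{for all } z\ne y .$$

Such data need no latent variables. Theorem 2 of Sun et al. bounds the number of mistakes by $2T^2M^2/\delta^2$, where $T^2=K$ in our setting. With the nonzero initialization taken into account, their argument gives

$$\text{number of mistakes}\le 3KB. \tag{1}$$

We repeat the short proof in the Appendix.

## 3 Latent Perceptron with Spare Variables

### 3.1 Five Training Examples

Our main construction is shown in Table 1. Put

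$$\rho=a_1-b_1=b_2-a_2=(0,0,1,-1).$$

| Example $x$ | Class | $s\cdot x$ | $a_1\cdot x$ | $a_2\cdot x$ | $\rho\cdot x$ | $(u_0\cdot x,\,u_1\cdot x,\,u_2\cdot x)$ |
|---|---|---|---|---|---|---|
| $s=(9,9,4,4)$ | 0 | 194 | 57 | 57 | 0 | (8, −2, −2) |
| $a_1=(5,0,1,2)$ | 1 | 57 | 30 | 4 | −1 | (3, 4, −2) |
| $b_1=(5,0,0,3)$ | 0 | 57 | 31 | 3 | −3 | (3, 0, 2) |
| $a_2=(0,5,2,1)$ | 2 | 57 | 4 | 30 | 1 | (3, −2, 4) |
| $b_2=(0,5,3,0)$ | 0 | 57 | 3 | 31 | 3 | (3, 2, 0) |

*Table 1: The five examples and their inner products.*

The last column uses the unnormalized separator

$$u_0=(0,0,1,1),\quad u_1=(0,-2,4,0),\quad u_2=(-2,0,0,4),\quad u_y=0\ \ (y\ge3). \tag{2}$$

It has margin 1 and squared norm 42, so the data are separable with ratio $194\cdot42=8148$.

A mistake on $s$ gives one state of class 0 a large score on every example. We call this state the *hub*. A mistake on $a_j$ then moves $a_j$ from the hub to an unused state of class $j$. A later mistake on $b_j$ moves $b_j$ back, leaving that state with $a_j-b_j$. This remainder scores $-1$ on $a_j$, so the next mistake on $a_j$ recruits another unused state.

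The hub makes no lasting progress either, because the remainders $\rho$ and $-\rho$ of the two classes cancel. In the order $a_1,a_2,b_1,b_2$, it runs through

$$(9,9,4,4)\to(4,9,3,2)\to(4,4,1,1)\to(9,4,1,4)\to(9,9,4,4),$$

apart from its initial weights, and two states are used up.

### 3.2 Convergence Analysis

One might hope to break this cycle by shuffling, or by choosing the next example cleverly. Neither helps.

**Theorem 1.** *Let $C\ge3$ and $K\ge3$. Suppose that $s$ is presented first and is misclassified, and that examples from Table 1 then follow in any order. As long as at most $4K-9$ mistakes have been made, the current parameters and the averaged parameters each misclassify one of the five examples. With infinitely many states per class, all initialized to zero, this remains true forever.*

Together with (1), this shows that every such order that keeps returning to each example makes $\Theta(K)$ mistakes, on a data set that does not depend on $K$. For two classes we obtain the same growth for one fixed order.

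**Theorem 2.** *Let $C=2$ and $K\ge2$. The examples*

$$v_1=(6,0,4,0),\quad v_2=(3,0,9,1),\quad v_3=(0,1,9,0),\quad v_4=(2,2,4,1),$$

*with classes $0,1,0,1$, are separable. If they are presented cyclically and the first prediction is wrong, then the first $4K-6$ predictions are all wrong.*

Both proofs are in the Appendix.

## 4 Generalization on Synthetic Data

On five examples, spare states only delay convergence. We now turn the delay into test error. We replace each example of Table 1 by many indicator vectors, its *variants*. Up to a common factor, distinct variants have exactly the inner products of the examples they replace, while each variant has a larger inner product with itself.

As a result, one update memorizes a variant, and unseen variants behave as in Section 3. The algorithm runs out of training mistakes before it runs out of states. It then stops at weights that are wrong on all unseen variants of some example.

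**Theorem 3.** *Let $C\ge3$ and $N\ge1$. There is a distribution with $O(N)$ indicator features, separable with ratio $12012$, for which the following holds whenever $K\ge(N+9)/4$. Train to convergence on $N$ independent examples from a random initialization. With probability at least $2/15$, both the final and the averaged parameters have test error at least $1/6$, although the final parameters have no training error.*

The next theorem gives the whole dependence on $K$, the ratio and the sample size.

**Theorem 4.** *Train to convergence on $N$ independent examples from a random initialization.*

*(a) For all $C\ge2$ and $K\ge1$, and every distribution separable with ratio $B$, the final parameters satisfy*

$$\mathbb E[\text{test error}]\le\min\Big\{1,\frac{3KB}{N+1}\Big\}. \tag{3}$$

*(b) For all $C\ge3$, $K\ge3$, $N\ge1$ and $B\ge12300$, there is a distribution with indicator features, separable with ratio $B$, on which both the final and the averaged parameters satisfy*

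$$\mathbb E[\text{test error}]\ge\frac1{90}\min\Big\{1,\frac{KB}{49200\,N}\Big\}. \tag{4}$$

Part (a) is the classical leave-one-out argument [Vapnik and Chervonenkis, 1974; Freund and Schapire, 1999] applied to (1). Our contribution is part (b). We have not optimized the constants.

**Corollary 1.** *For $C\ge3$, $K\ge3$ and $B\ge12300$, the mistake bound (1) is tight up to an absolute constant, even for independent samples with indicator features and a random initialization.*

## 5 Sequential Labeling Tasks

### 5.1 Edge Features

Consider a chain of order $r\ge1$ with two labels and $k$ latent variables per label. Take sequences of length $r+1$, and use only features that conjoin an observation with the whole tuple $h_1\cdots h_{r+1}$.

This is the model of Section 2, with label sequences as classes and latent sequences as states. Thus $C=2^{r+1}\ge4$ and $K=T^2=k^{r+1}$. Theorem 4 immediately gives the following.

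**Corollary 2.** *For this chain model with $k\ge2$, over distributions with indicator features that are separable with ratio $B\ge12300$, the worst-case expected test error of the final parameters is $\Theta(\min\{1,k^{r+1}B/N\})$. The constants do not depend on $r$.*

Two labels therefore suffice with edge features, and the price of spare latent variables can be exponential in the Markov order.

### 5.2 Shared Features

The lower bounds come from the update rule rather than the size of the model. To see this, give each class $y$ an additional vector $w_y$, score its state $h$ by $(w_y+w_h)\cdot x$, and update $w_y$ whenever $w_h$ is updated. This is a standard form of feature sharing (compare Daumé [2007]), and it leaves the set of representable classifiers unchanged.

The separator can now be placed on the shared vectors alone, where it has norm 1. Each update has squared norm at most $4M^2$. From zero initialization, Novikoff's argument gives at most $4B$ mistakes, and the proof of Theorem 4(a) gives expected error at most $4B/(N+1)$, for every $K$.

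## 6 Conclusions

We showed that, with at least three classes, spare latent states multiply the worst-case mistakes and sample complexity of the latent perceptron by their number, even on data that a linear model separates. Shuffling does not remove the extra mistakes, and ordinary parameter averaging does not remove the extra test error.

Two cases remain open. For single tokens with two classes, we have a mistake lower bound for a fixed order only, and no lower bound on test error. Our proofs also do not cover the modified averaging of Sun et al. [2009], which periodically restarts training from the average.

## Appendix: Proofs

**Proof of (1).** Let $\bar U$ assign $u_y$ to every state of class $y$, so that $\|\bar U\|=\sqrt K$. Put $\varepsilon=10^{-3}$. Each update has inner product at least $\delta$ with $\bar U$, nonpositive inner product with the current $\Theta$, and squared norm at most $2M^2$. After $t\ge1$ mistakes,

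$$t\delta-\varepsilon\sqrt K\le \bar U\cdot\Theta\le\sqrt K\sqrt{\varepsilon^2+2tM^2}.$$

The examples are nonzero integer vectors, so $M\ge1$. Hence $t\delta\le\sqrt K\,(2\varepsilon+M\sqrt{2t})\le M\sqrt{3Kt}$, which gives (1). ∎

Write $\Delta_h=w_h-w_h^1$ for the *increment* of state $h$, and call the list of increments a *configuration*. In *perturbed decoding*, each number $\Delta_h\cdot x$ may be changed arbitrarily by at most $1/20$ before the winners are chosen. On Table 1, the effect of $\Theta^1$ is such a perturbation. A perturbation cannot reverse a strict inequality between integers.

**Definition 2.** A configuration is *trapped* if there are $i_1,i_2\in\{0,1\}$ and integers $n_1,n_2\ge0$ such that $m=n_1-n_2$ satisfies

$$-2-i_1\le m\le 2+i_2, \tag{5}$$

and the increments are as follows.

- One state of class 0, the *hub*, has increment $c=s-i_1a_1-i_2a_2-m\rho$.
- One state outside class 0, the *debtor*, has increment $-s$.
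- For $j=1,2$, class $j$ has $i_j$ *active* states with increment $a_j$ and $n_j$ *retired* states with increment $a_j-b_j$.
- All other states are *fresh*, with increment 0.

The *count* of the configuration is $t=1+2(n_1+n_2)+i_1+i_2$.

Exchanging the first two coordinates, the last two coordinates, and classes 1 and 2 preserves the data set. It also preserves Definition 2, with $i_1\leftrightarrow i_2$ and $m\to-m$. So it suffices to compute with $j=1$. From Table 1 and (5),

$$\begin{aligned}
c\cdot s&=194-57(i_1+i_2)\ge80,\\
c\cdot a_1&=57-30i_1-4i_2+m\in[20,59],\\
c\cdot b_1&=57-31i_1-3i_2+3m\ge14 .
\end{aligned}\tag{6}$$

In particular, the hub is the best state of class 0 on all five examples.

**Lemma 1.** *Under perturbed decoding, the following hold.*

*(a) In a trapped configuration of count $t<4K-9$, a mistake on any example of Table 1 leads to a trapped configuration of count $t+1$ with the same hub and debtor.*

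*(b) Every convex combination of trapped configurations with the same hub and debtor misclassifies one of $a_1,b_1,a_2,b_2$.*

*Proof.* (a) On $s$, the hub scores at least 80 and every other state at most 57, so there is no mistake. Up to symmetry, four cases remain.

*Example $a_1$, with $i_1=0$.* The hub scores at least 51 and every other state at most 4, so the hub wins and a mistake occurs. Class 1 has a fresh state: otherwise $n_1\ge K-1$, so $n_2\ge K-4$ by (5), and $t\ge4K-9$. Retired states of class 1 score $-1$ and the debtor scores $-57$. Hence a fresh state receives $a_1$ from the hub. Now $i_1=1$, and (5) still holds.

*Example $a_1$, with $i_1=1$.* The active state of class 1 scores 30. The hub scores $27-4i_2+m\le29$, and every other state at most 4. There is no mistake.

*Example $b_1$, with $i_1=0$.* The hub scores at least 48 and every other state at most 3. There is no mistake.

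*Example $b_1$, with $i_1=1$.* The active state of class 1 scores 31, the hub scores $26+3(m-i_2)$, and every other state scores at most 3. If $m=2+i_2$, the hub scores 32 and there is no mistake. Otherwise $m\le1+i_2$, the hub scores at most 29, and the active state gives $b_1$ to the hub. That state becomes retired, and the hub becomes $s-i_2a_2-(m+1)\rho$. Now $i_1=0$, and $-2\le m+1\le2+i_2$, as (5) requires.

Both kinds of mistake increase the count by one.

(b) Let $\bar c$ be the hub's increment in the combination. It inherits the bounds in (6). Since $a_1+a_2=b_1+b_2$, and $c\cdot(a_1+a_2)=114-34(i_1+i_2)$ in every trapped configuration,

$$E:=\bar c\cdot(a_1+a_2)=\bar c\cdot(b_1+b_2)\ge46 .$$

Suppose that all four examples are classified correctly. The winner on $a_j$ belongs to class $j$, and it is not the debtor because $\bar c\cdot a_j\ge20$. Its increment is therefore $\lambda_ja_j+\mu_j(a_j-b_j)$, with $\lambda_j,\mu_j\ge0$ and $\lambda_j+\mu_j\le1$. It scores $30\lambda_j-\mu_j$ on $a_j$ and $31\lambda_j-3\mu_j$ on $b_j$.

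After perturbation, this state scores at least as much as the hub on $a_j$. On $b_j$ the hub scores at least as much as this state, since the hub is the best state of class 0. Each comparison is perturbed by at most $1/10$. Summing over $j$, with $\lambda=\lambda_1+\lambda_2$ and $\mu=\mu_1+\mu_2$, we get

$$30\lambda-\mu\ge E-\tfrac15,\qquad E\ge31\lambda-3\mu-\tfrac15 .$$

Adding these gives $\lambda\le2\mu+\frac25\le2(2-\lambda)+\frac25$, so $30\lambda\le44$. This contradicts the first inequality. ∎

**Proof of Theorem 1.** The mistake on $s$ produces a trapped configuration of count 1. By Lemma 1(a), the configuration is trapped after each of the first $4K-9$ mistakes. Lemma 1(b) applies to each of these configurations and to their averages. With infinitely many states, a fresh state always exists, so Lemma 1(a) holds for every count. ∎

**Proof of Theorem 2.** The vector $(0,0,-1,10)$ has inner products $-4,1,-9,6$ with the four examples, so they are separable.

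The first mistake creates increments $v_1$ in class 0 and $-v_1$ in class 1. On $v_2$, the former wins with score 54 and becomes $z=(3,0,-5,-1)$, while a fresh state of class 1 becomes $v_2$. Both $z$ and $-v_1$ score negatively on all four examples.

Let $\sigma=(-1,1,0,2)$, whose scores on $v_1,\dots,v_4$ are $-6,-1,1,2$. Suppose that, besides $z$ and $-v_1$, the nonzero increments are one $v_2$ in class 1, some copies of $\sigma$ in class 1, and some copies of $-\sigma$ in class 0. If each class has a fresh state, the next four steps are those of Table 2. All comparisons, except those among fresh states, have a gap of at least 1, so $\Theta^1$ does not affect them.

| Example | Wrong winner (score) | Becomes | Best correct state (score) | Becomes |
|---|---|---|---|---|
| $v_3$ | $v_2$ (81) | (3, −1, 0, 1) | fresh (0) | $v_3$ |
| $v_4$ | $v_3$ (38) | (−2, −1, 5, −1) | (3, −1, 0, 1) (5) | (5, 1, 4, 2) |
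| $v_1$ | (5, 1, 4, 2) (46) | $\sigma$ | (−2, −1, 5, −1) (8) | (4, −1, 9, −1) |
| $v_2$ | (4, −1, 9, −1) (92) | $-\sigma$ | fresh (0) | $v_2$ |

*Table 2: One round with two classes.*

The round restores the assumed form and uses one fresh state of each class. The first two mistakes leave at least $K-2$ fresh states in each class. This gives $2+4(K-2)$ consecutive mistakes. ∎

**Construction of the variants.** We use pairwise independent hashing [Carter and Wegman, 1979]. Its effect is to give each example a private coordinate, as in Freund and Schapire [1999], while keeping all features binary.

Fix $H\ge1$, and take $H$ indices $e$ for each of the five examples. Write $v(e)$ for the example of index $e$, called its *type*. Let $q\ge2$ be minimal with $(11^q-1)/10\ge5H$, and put $Q=11^{q-2}$. Choose pairwise linearly independent vectors $g_e\in\mathbb F_{11}^q$. The variant $x_e$ has the class of its type, and has one feature for each $(l,\omega)\in\{1,2,3,4\}\times\mathbb F_{11}^q$:

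$$x_e(l,\omega)=1\iff (g_e\cdot\omega \bmod 11)<v(e)_l .$$

There are $O(H)$ features. For $e\ne e'$ and uniform $\omega$, the pair $(g_e\cdot\omega,\,g_{e'}\cdot\omega)$ is uniform on $\mathbb F_{11}^2$. Therefore

$$x_e\cdot x_{e'}=Q\,v(e)\cdot v(e'),\qquad \|x_e\|^2=11Q\,\|v(e)\|_1=Q\big(\|v(e)\|^2+\tau_e\big), \tag{7}$$

where $\tau_e=92,\ 58,\ 54$ for the types $s,\ a_j,\ b_j$ respectively. In particular, $\|x_e\|^2\le286Q$.

In the separator for class $y$, give feature $(l,\omega)$ the weight $(u_y)_l$ from (2). Its score on $x_e$ is $11Q\,u_y\cdot v(e)$. The separator thus has margin $11Q$ and squared norm $42\cdot121Q$, so the variants are separable with ratio $286\cdot42=12012$. Also,

$$|w_h^1\cdot x_e|\le10^{-3}\sqrt{286Q}\le Q/40 . \tag{8}$$

During training, $\Delta_h=\sum_e\chi_{h,e}\,x_e$, where $\chi_{h,e}$ is the signed number of updates of state $h$ by $x_e$. Define the *shadow* configuration by $\hat\Delta_h=\sum_e\chi_{h,e}\,v(e)$. By (7),

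$$\Delta_h\cdot x_e/Q=\hat\Delta_h\cdot v(e)+\chi_{h,e}\,\tau_e . \tag{9}$$

By (8) and (9), decoding a variant that has caused no update is a perturbed decoding of its type in the shadow.

**Lemma 2.** *Suppose that training uses at most $4K-9$ distinct variants, and begins with a mistake on a variant of $s$. Then after every step the shadow is trapped, with the same hub and debtor.*

*Proof.* We show by induction that the first $t$ mistakes are on distinct variants and leave a trapped shadow of count $t$. This is true for $t=1$. Assume it for $t$, and let $x_e$ be one of these $t$ variants. In (9), the state that received $x_e$ gains $\tau_e$, the state that gave it loses $\tau_e$, and all other scores agree with the shadow.

- If the type is $s$, the hub's lead only increases.
- If the type is $b_j$, the hub scores at least $14+54$, and every other state at most 31.
- If the type is $a_j$, the receiver is an active or retired state of class $j$, and scores at least $-1+58$. The hub scores at most $59-58$, and every other state outside class $j$ at most 4.

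So $x_e$ is classified correctly. A further mistake must be on a new variant, which implies $t<4K-9$. Lemma 1(a) completes the induction. ∎

**Proof of Theorem 3.** Take $H=6N$ and the uniform distribution on the $5H$ variants. With probability $\frac15(1-\frac1C)\ge\frac2{15}$, the first example is a misclassified variant of $s$. On this event Lemma 2 applies, because $N\le4K-9$. Training stops by (1).

The shadows of the final and of the averaged parameters are convex combinations of trapped configurations. Fix either set of parameters. If each of the types $a_1,b_1,a_2,b_2$ had a correctly classified variant outside the sample, these four variants would contradict Lemma 1(b). So for some type, all variants outside the sample are misclassified. Their total probability is at least $(H-N)/(5H)=1/6$. ∎

**Proof of Theorem 4.** (a) Train on $N+1$ independent examples. If an example never causes an update, deleting it leaves the sequence of updates unchanged. The parameters trained on the other $N$ examples then classify it correctly. Each deletion leaves an independent sample of size $N$ and an independent test point. Hence

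$$(N+1)\,\mathbb E[\text{test error with }N\text{ examples}]\le\mathbb E[\text{mistakes with }N+1\text{ examples}], \tag{10}$$

and (1) gives (3).

(b) Put $n=\lfloor B/12300\rfloor\ge B/24600$ and $p=\min\{1,Kn/(2N)\}$. Take $n$ copies of the distribution of Theorem 3 on disjoint sets of features, each with probability $p/n$. Give the remaining probability to one example of class 0 that consists of $Q$ further features, all equal to 1.

Use the separator above on each copy. On the further features, use weight 11 for class 0 and weight 0 for the other classes. The margin is still $11Q$, and the squared norm is $121Q(42n+1)$. The ratio is therefore $286(42n+1)\le12300n\le B$.

Updates outside a copy do not change any score on that copy, so each copy can be analyzed alone. Let $N'$ be the number of sample points in a given copy. Since $\mathbb E N'\le K/2$, we have $N'\le K$ with probability at least $1/2$. Condition on such a value of $N'$. We claim that the expected error within the copy is at least $1/45$.

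If $N'=0$, the weights on the copy keep their initial values, and the expected error is $1-1/C$.

If $1\le N'\le K$, the first point from the copy is a misclassified variant of $s$ with probability at least $2/15$. On this event Lemma 2 applies, since $K\le4K-9$. As in Theorem 3, the final parameters then have error at least $1/6$ within the copy.

For the averaged parameters, note that this first mistake occurs in the first pass, so at least one more pass follows. The copy's shadow is zero before the mistake and trapped afterwards. The averaged shadow is thus $\kappa$ times a convex combination of trapped configurations, with $\kappa\ge1/2$. After all scores are divided by $\kappa Q$, the perturbation in (8) is still at most $1/20$. Lemma 1(b) again gives error at least $1/6$.

This proves the claim. Summing over the copies, the expected test error is at least $p/90$, which implies (4). ∎

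**Proof of Corollary 1.** In the preceding proof take $N=Kn$, so that $p=1/2$. By (10), the expected number of mistakes on $N+1$ examples is at least $Kn/180=\Omega(KB)$. ∎
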